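# Which Contextual Goal-Oriented Problems Can Be Solved with Positive Data Only?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an offline contextual goal-oriented (CGO) problem, an agent learns from unlabeled transitions and from examples of goals, and never sees a non-goal. We determine exactly which classes of context-goal relationships can be learned in this way under arbitrary dynamics. A class is learnable if and only if two combinatorial dimensions, the fork dimension and the cube dimension, are finite. For every nontrivial class, the minimax regret from $M$ goal examples has order $1/M$, $(\log M)/M$ or $1$. A third parameter, the anchored star number, separates the first two cases. One method, Anchored Pessimism, attains the optimal rate for every class. The number of goal examples it needs does not depend on the horizon, the size of the environment, or any value or policy class.

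## 1 Introduction

Many tasks are specified by a context that describes a set of acceptable goals. Consider a robot told to "find a charging station". A directory may list some stations, but it does not list places that are not stations, and some listed stations may be unreachable. The robot must decide which states are goals and which of those are worth attempting from where it stands.

Fan et al. [1] formalized this as the offline CGO problem and asked under what conditions positive data suffice. They proved a sufficient condition, with regret of order $M^{-1/2}$ in the number of goal examples. Their bound requires a finite sup-norm cover of the reward class, which can contain only finitely many goal indicators. It does not tell us which classes are unlearnable, or what rate a given class permits.

The usual dimensions do not answer these questions. Finite VC dimension is not necessary, since CGO contains multiclass learning. The ability to predict one valid goal per context is not sufficient, since another goal may be easier to reach.

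We show that **every nontrivial goal class has one of three rates, and three combinatorial parameters determine which**.

| Goal class | Minimax regret |
|---|---|
| fork and cube dimensions finite, anchored star number finite | $\Theta(1/M)$ |
| fork and cube dimensions finite, anchored star number infinite | $\Theta((\log M)/M)$ |
| fork or cube dimension infinite | $\Theta(1)$ |

The method uses a predicted goal as an *anchor*. The agent need not travel to the anchor. Instead, a pessimistic planner discounts hypotheses that often reject it. This restores generalization even when the VC dimension is infinite. The planner can in turn be used to improve the anchor, and iterating the two steps gives the exact rates.

## 2 Related Work

**Offline RL with unlabeled data.** The closest work is CODA [1], whose analysis builds on Bellman-consistent pessimism [2]. Related methods learn from partially labeled rewards [4, 5]. We keep the max-min principle of [1, 2] and add a penalty. For unknown dynamics we use a likelihood confidence set, as in [3]. Optimizing against a version space with knowledge of the test inputs also appears in selective prediction [16].

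**Learning with several correct answers.** Predicting one valid goal is the problem of learning from correct demonstrations. Joshi et al. [6] obtain the rate $\log|\mathcal G|/M$ for finite classes. Hanneke et al. [7] characterize learnability when answer sets have size at most $\ell$. They show that order $\varepsilon^{-\ell}$ examples can be necessary, and that without a size bound no dimension with finite witnesses characterizes their problem. Our goal sets have no size bound. There is no conflict, because we require success uniformly over finite environments, which may make any goal infeasible or costly. Our cube dimension resembles their packed dimension in allowing repeated patterns. The alignment dimension of [8] resembles our fork dimension, but concerns data with both positive and negative labels.

**Multiclass and positive-only learning.** For singleton goal sets, our two dimensions become the Natarajan dimension [9] and the DS dimension [10]. In that case learnability was characterized in [11], and the optimal sample complexity in [12]. Positive-only classification, where the target set itself must be recovered, is a different problem [15].

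**Star numbers.** The star number was introduced in [13]. In binary classification it governs the logarithmic factor suffered by empirical risk minimization [14], but better algorithms avoid that factor for every class [17]. In CGO, an anchored variant governs a logarithm that no algorithm can avoid.

Our proofs also use one-inclusion prediction for partial concepts [17, 18], the idea behind Haussler's packing bound [19], the list construction of [11], and retraining on a predictor's errors [20]. The last step needs a new argument here, because the errors are not observed.

## 3 Preliminaries

**CGO setup.** Let $\mathcal S$ and $\mathcal C$ be arbitrary sets of states and contexts, and let $\mathcal X=\mathcal S\times\mathcal C$. A *goal class* is a family $\mathcal G$ of subsets of $\mathcal X$. For $G\in\mathcal G$, write $G_c=\{s:(s,c)\in G\}$.

An *environment* $E$ consists of:

- finite nonempty sets $T\subseteq\mathcal S$ and $\mathcal C_E\subseteq\mathcal C$;
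- finitely many actions, and finitely many auxiliary states that are never goals;
- a context-independent transition kernel $P$ on $T$ and the auxiliary states;
- a distribution $d_0$ of the initial state and context.

Finiteness avoids measurability questions, and no bound depends on the sizes. Fix a discount $\gamma\in[1/2,1)$. A policy maps state-context pairs to action distributions. With $x_t=(s_t,c)$, let $\tau_G$ be the first time that $x_t\in G$, and put
$$J_G(\pi)=\mathbb E_\pi[\gamma^{\tau_G}],\qquad \rho^\pi_G(x)=\mathbb E_\pi[\gamma^{\tau_G}\mathbf 1(x_{\tau_G}=x)].$$
If $x_{\tau_G}\in g$, then $\tau_g\le\tau_G$. Hence, for every $g\in\mathcal G$,
$$J_g(\pi)\ge J_G(\pi)-\rho_G^\pi(\mathcal X\setminus g).\tag{1}$$

**Offline learning for CGO.** The dataset $D_{\rm goal}$ contains $M$ independent draws from an unknown distribution $\mu$ supported on $G\cap(T\times\mathcal C_E)$, for an unknown $G\in\mathcal G$. The examples need not be reachable. A hypothesis $g\in\mathcal G$ is *consistent* with a sample if it contains every example.

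When a measure is applied to contexts, we mean its context marginal. For $C\ge1$, a policy $\pi$ is *$C$-covered* if
$$\rho^\pi_G(x)\le C\mu(x)\ \text{ for all }x,\qquad d_0(c)\le C\mu(c)\ \text{ for all }c.$$
These are density-ratio forms of the goal and context coverage used in [1]. The minimax regret is
$$R_M(C)=\sup_E\ \inf_{\hat\pi}\ \sup_{G,\ \mu,\ C\text{-covered }\pi}\mathbb E\,[J_G(\pi)-J_G(\hat\pi)],$$
with the convention that it is at least zero. The learner $\hat\pi$ may be randomized and knows $E$, $\mathcal G$ and $C$. This isolates the cost of unknown goals. Theorem 5.4 replaces knowledge of $P$ by an offline dynamics dataset. As in the analysis of [1], $d_0$ is known.

Call $\mathcal G$ *trivial* if any two members with a common point agree at every context where both are nonempty. For such a class, one example determines $G$ on all covered contexts, so $R_M(C)=0$ for $M\ge1$.

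Throughout, $\lesssim$ hides absolute constants, and $B$ denotes an absolute constant that may change between occurrences.

## 4 Anchored Pessimism

### 4.1 Anchors

An *anchor* is a map $h:\mathcal C_E\to T$. A *list* $L$ assigns a nonempty subset of $T$ to each context, so an anchor is a list of size one. Define
$$\operatorname{miss}_L(g)=\{c:L(c)\cap g_c=\emptyset\}.$$
The minimax error of goal prediction from $n$ examples is
$$A(n)=\sup_{T,\,\mathcal C_E}\ \inf_{\hat h}\ \sup_{G,\mu}\ \mathbb E\,\mu(\operatorname{miss}_{\hat h}(G)).$$
The rule $\hat h$ may be randomized and is not told the context marginal. The infimum is attained by compactness, and $A$ is nonincreasing.

Set $\eta=10^{-5}$. Let $p$ be the least $n\ge1$ with $A(n)\le\eta$, or $\infty$ if there is none. Thus $p$ is the cost of predicting a single goal at one fixed accuracy.

### 4.2 Method

> **Algorithm 1: Anchored Pessimism**
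>
> **Input:** $D_{\rm goal}$, $d_0$, and a set $\widehat{\mathcal P}$ of plausible kernels ($\{P\}$ if $P$ is known).
>
> 1. From the first $n=\lfloor M/2\rfloor$ examples, learn an anchor $h$ with expected error at most $A(n)$.
> 2. Let $\widehat{\mathcal G}$ be the hypotheses consistent with the next $n$ examples.
> 3. Return
> $$\hat\pi\in\arg\max_\pi\ \min_{P'\in\widehat{\mathcal P},\ g\in\widehat{\mathcal G}}\ \big[J_{P',g}(\pi)+320\,d_0(\operatorname{miss}_h(g))\big].$$

Here $J_{P',g}$ is the return under the kernel $P'$. The algorithm does not use $C$.

**Interpretation.** A consistent hypothesis can exclude most unseen goals, which makes plain pessimism uninformative. If it also excludes the anchor often, the penalty makes it unattractive to the minimizing player. If it usually accepts the anchor, then its exclusions are constrained by the fork dimension defined next.

## 5 Every Goal Class Has One of Three Rates

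**Definition 5.1.** Contexts may repeat in each of the following configurations.

- A *fork* of size $d$ consists of triples $(c_i,y_i,z_i)_{i\le d}$ in $\mathcal C\times\mathcal S\times\mathcal S$ with this property. For every $I\subseteq[d]$, some $G\in\mathcal G$ satisfies $y_i\in G_{c_i}$ for $i\in I$, and satisfies both $y_i\notin G_{c_i}$ and $z_i\in G_{c_i}$ for $i\notin I$.

- A *cube* of size $d$ consists of contexts $c_1,\dots,c_d$, a finite $T\subseteq\mathcal S$, and a finite nonempty multiset of pairs $(G,y)\in\mathcal G\times T^d$ with $y_i\in G_{c_i}$ for all $i$. An *$i$-line* consists of all members sharing a value of $y_{-i}=(y_j)_{j\ne i}$. We require that, in every $i$-line, no state of $T$ belongs to $G_{c_i}$ for more than half of the members.

- An *anchored star* of size $k$ consists of triples $(c_i,y_i,z_i)_{i\le k}$ and $G^1,\dots,G^k\in\mathcal G$. We require $z_i\in G^j_{c_i}$ for all $i,j$, and $y_i\in G^j_{c_i}$ exactly when $i\ne j$.

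The suprema of the sizes are the *fork dimension* $\mathfrak f$, the *cube dimension* $\mathfrak b$ and the *anchored star number* $\mathfrak s$. An empty supremum is zero. Write
$$\Delta(n)=(\mathfrak f+1)\log\big(2+\min\{\mathfrak s,n\}\big).$$

**Theorem 5.2 (Trichotomy).** Let $\mathcal G$ be nontrivial and fix $C\ge2$. As $M\to\infty$,
$$R_M(C)=\begin{cases}\Theta(1/M)&\text{if }\mathfrak f,\mathfrak b,\mathfrak s<\infty,\\ \Theta((\log M)/M)&\text{if }\mathfrak f,\mathfrak b<\infty\text{ and }\mathfrak s=\infty,\\ \Theta(1)&\text{if }\mathfrak f=\infty\text{ or }\mathfrak b=\infty.\end{cases}$$

This follows immediately from the next result, whose constants are absolute.

**Theorem 5.3.** For every nontrivial $\mathcal G$, every $C\ge2$ and every $M\ge2$,
$$\min\Big\{1,\ \frac CM\Big[p+\mathfrak f+\log\big(2+\min\{\mathfrak s,M/C\}\big)\Big]\Big\}\ \lesssim\ R_M(C)\ \lesssim\ \frac CM\big[p+\Delta(M)\big].$$
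Algorithm 1 attains the upper bound. Moreover,
$$\mathfrak b/2\ \le\ p\ \lesssim\ (\mathfrak b+1)(\mathfrak f+1)\log^2(\mathfrak b+\mathfrak f+2).\tag{2}$$

**Interpretation.** There are exactly two obstructions to learning. Large cubes prevent the agent from naming any feasible goal. Large forks prevent it from choosing between an uncertain goal and a fallback that is harder to reach. For small $\varepsilon$, regret $\varepsilon$ costs $C(p+\mathfrak f)/\varepsilon$ examples, up to one logarithmic factor.

Now suppose that $P$ is known only to lie in a finite class $\mathcal P$. Let $D_{\rm dyn}$ contain $N\ge2$ independent transitions with $(s,a)\sim\mu_{\rm dyn}$. Let $\widehat{\mathcal P}$ contain the kernels whose log-likelihood is within $\log(N|\mathcal P|)$ of the maximum. Put $\rho^\pi_{\notin G}(s,a)=\mathbb E_\pi\sum_{t<\tau_G}\gamma^t\mathbf 1(s_t=s,a_t=a)$.

**Theorem 5.4 (Offline dynamics).** Let $C,C_{\rm dyn}\ge1$ and $M\ge2$. For every $C$-covered $\pi$ with $\rho^\pi_{\notin G}\le C_{\rm dyn}\mu_{\rm dyn}$, Algorithm 1 satisfies
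$$\mathbb E[J_G(\pi)-J_G(\hat\pi)]\lesssim\sqrt{\frac{C_{\rm dyn}\log(N|\mathcal P|)}{(1-\gamma)N}}+\frac{C\,[p+\Delta(M)]}{M}.$$

The lower bounds hold with known $P$, so no amount of dynamics data removes them.

**Remark 5.5.** Some information about $d_0$ is necessary. Suppose one context carries arbitrarily large anchored stars. Then a learner told $P$ but not $d_0$ has worst-case regret at least $\gamma/6$ for every $M$, already with $C=2$ (Appendix A.7). This applies to any method that fits a reward model to $D_{\rm goal}$ and then plans without reference to $d_0$.

## 6 Examples

### 6.1 Rates of specific classes

**VC classes.** If $\mathcal G$ has finite VC dimension, then with high probability every consistent $g$ has $\mu(\mathcal X\setminus g)=O((\log M)/M)$ [21]. By (1), unpenalized pessimism has vanishing regret. A nontrivial VC class therefore falls in one of the first two cases. The next two examples are modeled on the tasks in [1].

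**Rooms.** Take finitely many contexts, and let each $G_c$ be any axis-parallel rectangle in the plane. Within one context, each point of a star lies outside the bounding box of the others. Hence $\mathfrak s\le4|\mathcal C|$, and the rate is $\Theta(1/M)$.

**Cells.** Let $G_c$ be the closed unit disc centered at $c+\theta$, for an unknown $\theta\in\mathbb R^2$. This is a VC class. For distinct unit vectors $e_1,\dots,e_k$, take $c_i=z_i=0$, $y_i=e_i/2$ and $\theta^j=-(1/2+\delta)e_j$. For small $\delta>0$ this is an anchored star, so the rate is $\Theta((\log M)/M)$. Remark 5.5 also applies.

**Single goals.** If every $G_c$ is a singleton, then $\mathfrak s\le1$, $\mathfrak f$ is the Natarajan dimension, and $\mathfrak b$ is the DS dimension. Such classes can be learnable despite infinite VC dimension [10]. They can also have $\mathfrak f=1$ and $\mathfrak b=\infty$ [11].

**A universal fallback.** Take two states and infinitely many contexts, and choose each $G_c$ freely from $\{z\}$ and $\{y,z\}$, as in [8, Example 1]. Then $\mathfrak b=0$ and $\mathfrak f=\infty$. Goal prediction needs no data, yet the CGO problem is unlearnable.

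### 6.2 Discussion and Limitation

The results are information-theoretic, and the constants are not optimized. We use density-ratio coverage and a model class, whereas [1] uses function-class coverage and value functions, so Theorem 5.4 does not subsume their theorem. The order in $M$ is exact for every class. The relation (2) between $p$ and the two dimensions is only polynomial.

## 7 Conclusion

Positive goal examples suffice under arbitrary dynamics exactly when the goal class has no arbitrarily large forks or cubes. Whenever they suffice, the regret is $O((\log M)/M)$. The logarithm is necessary exactly when the class has arbitrarily large anchored stars.

## A Theoretical Analysis

Within an environment we restrict hypotheses to $Z=T\times\mathcal C_E$, so there are finitely many. In the upper-bound arguments we assume $\mathfrak f<\infty$.

### A.1 Standard Tools

**Sauer's lemma** [22, Lemma 6.10]. A family of subsets of $[m]$ with VC dimension at most $d$ has at most $\Phi(m,d)=\sum_{i\le d}\binom mi$ members. The binomial theorem gives
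$$\Phi(m,d)\le\theta^{-d}e^{\theta m}\qquad(0<\theta\le1).\tag{3}$$
In particular, $\Phi(m,d)\le(em/d)^d$ for $m\ge d\ge1$.

**Natarajan's lemma** [22, Lemma 29.4]. Suppose no projection of $W\subseteq[k]^m$ to $d+1$ coordinates contains a product of two-element sets. Then $|W|\le m^dk^{2d}$.

**One-inclusion prediction** [17, 18]. Consider a family of maps from a finite set to $\{0,1,*\}$. Suppose no $d+1$ points receive all $2^{d+1}$ binary patterns. There is a deterministic rule with the following guarantee for every distribution and every member $\phi$. From $m$ independent points labeled by $\phi$, it returns a binary predictor $\psi$ with
$$\mathbb E\,\Pr_x[\phi(x)\ne *,\ \psi(x)\ne\phi(x)]\le\frac d{m+1}.\tag{4}$$
The rule discards points labeled $*$. It makes at most $d$ leave-one-out errors on the remaining points, which gives (4) by exchangeability.

### A.2 Anchored Generalization

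For lists of size at most $\ell$, put $\Gamma=\Delta(n)$ if $\ell=1$, and $\Gamma=(\mathfrak f+1)\log((\mathfrak f+2)\ell)\log(n+2)$ otherwise.

**Lemma A.1.** Fix such a list $L$ and a measure $\lambda$ on $Z$ of mass at most one. Take $n$ independent draws from $\lambda$, where the missing mass produces a blank that imposes no constraint. Let
$$W=\max_{g\text{ consistent}}\ n\big[\lambda(Z\setminus g)-320\,\lambda(\operatorname{miss}_L(g))\big].$$
Then $\Pr[W\ge u]\le\exp(B\Gamma-u/40)$ for all $u\ge0$.

*Proof.* For $x=(s,c)$, define
$$\phi_g(x)=\begin{cases}1&x\in g,\\ 0&x\notin g\text{ and }c\notin\operatorname{miss}_L(g),\\ *&\text{otherwise.}\end{cases}$$
Blanks have label $1$. Write $O_g=\phi_g^{-1}(0)$.

**Step 1: dimension.** Suppose $(y_i,c_i)_{i\le m}$ receive all binary patterns. If $\ell=1$, these points and their anchors form a fork, so $m\le\mathfrak f$.

For general $\ell$, fix for each $i$ a sequence consisting of $y_i$ followed by the states of $L(c_i)$. For each pattern choose a hypothesis $g$ realizing it, and record for each $i$ the first position of this sequence that lies in $g_{c_i}$. This gives $2^m$ distinct vectors in $[\ell+1]^m$. A product of two-element sets in a projection gives a fork, with the earlier state as $y$ and the later state as $z$. Natarajan's lemma therefore yields $2^m\le m^{\mathfrak f}(\ell+1)^{2\mathfrak f}$.

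So (4) applies to $\{\phi_g\}$ with $d=\mathfrak f+1$ if $\ell=1$, and in general with an integer $1\le d\lesssim(\mathfrak f+1)\log((\mathfrak f+2)\ell)$.

**Step 2: localization.** For an integer $k\ge80$, let
$$\mathcal G_k=\{g:\ k\le n\lambda(Z\setminus g)<k+1,\ \ n\lambda(\operatorname{miss}_L(g))\le k/320\},$$
and suppose it is nonempty. Put $t=\min\{n,26\mathfrak s\}$ if $\ell=1$, and $t=n$ otherwise. We claim that some $U\subseteq Z$ satisfies
$$n\lambda(U)\le tk,\qquad n\lambda(O_g\cap U)\ge k/2\quad\text{for all }g\in\mathcal G_k.\tag{5}$$
Every $g\in\mathcal G_k$ has $n\lambda(O_g)\ge k-k/320$. So if $t=n$, we can take $U=Z$.

Otherwise $L$ is an anchor $h$. Greedily choose $g_1,\dots,g_r\in\mathcal G_k$ for as long as $Q_i=O_{g_i}\setminus\bigcup_{j<i}O_{g_j}$ can be made to satisfy $n\lambda(Q_i)>k/3$. At termination, $U=\bigcup_iO_{g_i}$ satisfies the second part of (5), and $n\lambda(U)\le2rk$.

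To bound $r$, let $Y_j=\{(s,c):s\notin(g_j)_c\text{ or }h(c)\notin(g_j)_c\}$. Then $n\lambda(Y_j)\le2k$. Draw $x_i=(y_i,c_i)$ from $\lambda$ conditioned on $Q_i$. Since the $Q_i$ are disjoint, each $Y_j$ contains at most six of the $x_i$ in expectation. So for some outcome, the graph joining $i\ne j$ whenever $x_i\in Y_j$ has at most $6r$ edges. By Turán's theorem it has an independent set of size at least $r/13$. On that set, the triples $(c_i,y_i,h(c_i))$ and hypotheses $g_i$ form an anchored star. Hence $r\le13\mathfrak s$, which proves (5) and also shows that $t\ge1$.

**Step 3: symmetrization.** Put $\kappa=k/80$ and draw an independent second sample. Fix $g\in\mathcal G_k$. By Chernoff's bound, the second sample has at least $k/4$ draws in $O_g\cap U$ with probability at least $1-e^{-k/16}\ge3/4$. By Markov's inequality, it has at most $\kappa$ labels $*$ with probability at least $3/4$.

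Let $I$ be the collection of draws, among all $2n$, that fall in $U$. Call $g$ *admissible* if it gives $I$ at least $k/4$ labels $0$ and at most $\kappa$ labels $*$. Let $F$ be the event that some admissible $g$ labels the entire first sample $1$. Then
$$\Pr[\text{some }g\in\mathcal G_k\text{ is consistent}]\le2\Pr[F].$$
Chernoff's bound also gives $\Pr[|I|\ge12tk]\le2^{-12tk}\le e^{-k/40}$.

Generate the two samples by drawing $n$ pairs and then tossing a fair coin for each pair to decide which member goes to the first sample. Condition on the pairs. We may assume $k/4\le|I|\le12tk$, since $F$ is impossible when $|I|<k/4$.

**Step 4: a small random cover.** Independently of the coins, draw a sequence $\omega$ of $m=\lceil d|I|/\kappa\rceil$ uniform elements of $I$. Then $20\le m/d\le960t+1$.

Consider the label patterns that hypotheses induce on $\omega$ with at most $8d$ labels $*$. For each one, run the one-inclusion rule and record the set of draws in $I$ on which it predicts $0$. Choosing the positions of the $*$ labels and then applying Sauer's lemma, we record at most
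$$\Phi(m,8d)\,\Phi(m,d)\le\big(e(960t+1)\big)^{9d}=:H$$
sets.

Fix an admissible $g$. The expected number of its $*$ labels on $\omega$ is at most $m\kappa/|I|\le2d$. By (4), the expected number of prediction errors on its binary-labeled draws in $I$ is at most $\kappa$. With probability at least $1/2$ over $\omega$, these two counts are at most $8d$ and $4\kappa$. In that case some recorded set $Y$ has $|Y|\ge k/4-4\kappa=k/5$, and $g$ gives label $1$ to at most $4\kappa\le|Y|/4$ of its members.

Thus, whenever $F$ occurs, with probability at least $1/2$ over $\omega$ some recorded set of size at least $k/5$ has at most a quarter of its members in the first sample. For a fixed $Y$, Hoeffding's inequality over the coins bounds the probability of this by $e^{-|Y|/8}\le e^{-k/40}$. Therefore
$$\Pr[F]\le(2H+1)e^{-k/40},\qquad\log H\lesssim\Gamma.$$

Finally, if $W\ge u\ge81$, then a consistent hypothesis lies in $\mathcal G_k$ for some $k\ge u-1$. Summing over $k$ proves the bound. For $u<81$ it holds after increasing $B$. ∎

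### A.3 From Anchors to Policies

We need a version of Algorithm 1 for several candidate lists. Fix finitely many lists $L_\alpha$ of size at most $\ell$, with positive weights satisfying $\sum_\alpha w_\alpha\le1$. Define
$$\operatorname{pen}(g)=\min_\alpha\Big[320\,d_0(\operatorname{miss}_{L_\alpha}(g))+\frac{40C}{n}\log\frac1{w_\alpha}\Big].$$
Given $n$ fresh examples, let $\hat\pi$ maximize $\min_{g\text{ consistent}}[J_g(\pi)+\operatorname{pen}(g)]$. For a single anchor of weight one, this is Algorithm 1 with known $P$.

**Proposition A.2.** For every $C\ge1$ and every $C$-covered $\pi$,
$$\mathbb E[J_G(\pi)-J_G(\hat\pi)]\le C\min_\alpha\Big[320\,\mu(\operatorname{miss}_{L_\alpha}(G))+\frac{40}n\log\frac1{w_\alpha}\Big]+\frac{BC\Gamma}n.$$

*Proof.* Write $\rho=\rho_G^\pi$. For the analysis only, keep each example $x$ with probability $\rho(x)/(C\mu(x))$ and replace it by a blank otherwise. This produces a sample from $\lambda=\rho/C$, and consistent hypotheses remain consistent.

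Let $W_\alpha$ be the variable of Lemma A.1 for $L_\alpha$. Let $W$ be the positive part of $\max_\alpha[W_\alpha-40\log(1/w_\alpha)]$. A union bound gives $\Pr[W\ge u]\le e^{B\Gamma-u/40}$, so $\mathbb EW\lesssim\Gamma$.

The context marginal of $\rho$ is at most $d_0$. Hence every consistent $g$ satisfies
$$\rho(Z\setminus g)\le\operatorname{pen}(g)+CW/n.\tag{6}$$
Using the consistency of $G$, the choice of $\hat\pi$, and then (1) and (6),
$$J_G(\hat\pi)+\operatorname{pen}(G)\ \ge\ \min_{g\text{ consistent}}[J_g(\pi)+\operatorname{pen}(g)]\ \ge\ J_G(\pi)-CW/n.\tag{7}$$
It remains to bound $\operatorname{pen}(G)$ using $d_0(c)\le C\mu(c)$. ∎

### A.4 From Policies to Anchors

**Lemma A.3.** For every goal class and all $n,M,C\ge1$,
$$R_M(C)\ge\tfrac14\min\{1,\,Cn/(2M)\}\,A(n).$$
In particular, $A(2M)\le4R_M(1)$.

*Proof.* Put $\beta=\min\{1,Cn/(2M)\}$, and fix $T$ and $\mathcal C_E$. Given points $x_i=(y_i,c_i)\in G\cap Z$ for $0\le i\le n$, define
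$$\nu=(1-\beta)\delta_{x_0}+\frac\beta n\sum_{i=1}^n\delta_{x_i},\qquad \mu'=\Big(1-\frac\beta C\Big)\delta_{x_0}+\frac\beta{Cn}\sum_{i=1}^n\delta_{x_i}.$$
Build an environment with one auxiliary start state and with the context marginal of $\nu$. The agent moves to any chosen state of $T$, and then to a sink. This environment depends on the points only through their contexts.

Since $\nu\le C\mu'$, the policy that samples its destination from $\nu(\cdot\mid c)$ is $C$-covered by $\mu'$. Its return is $\gamma$. For $\xi>0$, take a learner for this environment with worst-case regret at most $R_M(C)+\xi$. Let $e_i$ be the probability that, after training on $\mu'$, it chooses a non-goal at $c_i$. Then
$$\frac{\gamma\beta}n\sum_{i=1}^ne_i\le R_M(C)+\xi.$$

Now suppose we have $n$ independent examples from $\mu$ and a query context. Use one example as $x_0$. Put the query in a uniformly random slot $i\in[n]$, and fill the other slots with the other examples. We know the resulting environment and every point except the state $y_i$. We can therefore simulate the learner's $M$ draws from $\mu'$, conditioned on never selecting slot $i$. Return the destination it chooses at the query context. Doing this for every context defines an anchor.

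If the query comes from a fresh example, then $x_0,\dots,x_n$ are independent draws from $\mu$, and they are independent of $i$. The conditioning event has probability at least $1-M\beta/(Cn)\ge1/2$. So given the points and $i$, the error probability is at most $2e_i$. Averaging gives $A(n)\le2(R_M(C)+\xi)/(\gamma\beta)$. Let $\xi\to0$ and use $\gamma\ge1/2$. ∎

### A.5 Improving an Anchor without Observing Its Errors

We would like to retrain on the examples where an anchor is wrong, but positive data do not identify them. The next lemma shows that there are few possibilities, so we can try them all.

**Lemma A.4.** Suppose $p<\infty$. From an anchor $h$ and $2n$ fresh examples, one can construct a finite family of anchors $h_\alpha$ with positive weights $w_\alpha$ of total at most one, with the following property. For every $(G,\mu)$, writing $\varepsilon=\mu(\operatorname{miss}_h(G))$, there is a data-dependent index $\alpha^*$ such that
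$$\mathbb E\,\mu(\operatorname{miss}_{h_{\alpha^*}}(G))\le\eta\varepsilon+\frac{p+\mathfrak f}n,\qquad \mathbb E\log\frac1{w_{\alpha^*}}\le\eta n\varepsilon+B\Delta(n).$$

*Proof.* **Construction.** Let the examples be $(s_j,c_j)_{j\le2n}$. For a consistent $g$, put
$$V_g=\{j:h(c_j)\notin g_{c_j}\}.$$
Fix a rule that attains error $\eta$ from $p$ examples, and draw its random seed once. For each set $V$ of this form, let $h_V$ be the rule's output on the first $p$ examples indexed by $V\cap[n]$. If there are fewer than $p$, put $h_V=h$. Let
$$V'_g=\{j\in V_g:h_{V_g}(c_j)\notin g_{c_j}\}.$$
The indices $\alpha$ are the distinct pairs $(V_g,V'_g)$ arising from consistent hypotheses.

For fixed $V$, associate to each $g\in\mathcal G$ the labeling
$$\chi_g(c)=\begin{cases}1&h(c)\in g_c,\\ 0&h(c)\notin g_c\text{ and }h_V(c)\in g_c,\\ *&\text{otherwise.}\end{cases}$$
Contexts that receive all binary patterns give a fork, so (4) applies with $d=\mathfrak f$. The index $\alpha=(V,V')$ specifies these labels on the last $n$ examples. Run the one-inclusion rule on them. Let $h_\alpha$ follow $h$ where the prediction is $1$, and follow $h_V$ where it is $0$.

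**Error.** Take $\alpha^*=(V_G,V'_G)$. If $|V_G\cap[n]|\ge p$, then $h_{V_G}$ is trained on independent draws from $\mu$ conditioned on $\operatorname{miss}_h(G)$. Therefore
$$\mathbb E\,\mu(\chi_G=*)\le\eta\varepsilon+\varepsilon\Pr[\operatorname{Bin}(n,\varepsilon)<p]\le\eta\varepsilon+\frac p{n+1}.$$
For the last step, the second term is the probability that the last of $n+1$ trials succeeds while at most $p$ succeed in total. Exchangeability bounds this by $p/(n+1)$.

The anchor $h_{V_G}$ is independent of the last $n$ examples. So by (4), selecting between the two anchors adds expected error at most $\mathfrak f/(n+1)$.

**Weights.** The family $\{V_g\}$ has VC dimension at most $\mathfrak f$, because a shattered index set gives the fork $(c_j,h(c_j),s_j)$. The same argument applies to $\{V'_g:V_g=V\}$ for each fixed $V$.

Consider the union of all sets $V_g$ of size $k$, and choose a minimal subfamily with the same union. Each chosen set contains an index $j$ that lies in no other chosen set. The corresponding triples $(c_j,h(c_j),s_j)$ and hypotheses form an anchored star, since every consistent hypothesis contains every example. So the subfamily has at most $\mathfrak s$ members. The union therefore has at most $\min\{\mathfrak sk,2n\}\le\sigma k$ elements, where $\sigma=1+2\min\{\mathfrak s,n\}$.

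Put $\theta=\eta/6$. By Sauer's lemma and (3), the number of indices with $|V|=k$ is at most
$$\Phi(\sigma k,\mathfrak f)\,\Phi(k,\mathfrak f)\le(\sigma/\theta)^{\mathfrak f}\,\theta^{-\mathfrak f}\,e^{2\theta k}.$$
Divide weight $(1-e^{-\theta})e^{-\theta k}$ equally among them. Then $\log(1/w_\alpha)\le3\theta|V|+B\Delta(n)$. Since $\mathbb E|V_G|=2n\varepsilon$, the second claim follows. ∎

**Proof of the upper bound in Theorem 5.3.** We may assume $p,\mathfrak f<\infty$. Given $4n$ examples, use $n$ to learn an anchor with expected error at most $A(n)$, the next $2n$ for Lemma A.4, and the last $n$ for Proposition A.2. This gives
$$R_{4n}(1)\le360\,\eta A(n)+B\,\frac{p+\Delta(n)}n.$$
By Lemma A.3, $A(8n)\le4R_{4n}(1)$. Since $1440\eta\le1/16$,
$$8nA(8n)\le\tfrac12\,nA(n)+B\,(p+\Delta(n)).$$
Iterate from $A(1)\le1$. Since $A$ is nonincreasing and $\Delta$ is nondecreasing, we obtain
$$A(n)\lesssim\frac{p+\Delta(n)}n\qquad\text{for all }n\ge1.\tag{8}$$
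Proposition A.2 with a single anchor now bounds the regret of Algorithm 1 by $C[320A(n)+B\Delta(n)/n]$, with $n=\lfloor M/2\rfloor$. This proves the upper bound for every $C\ge1$. ∎

### A.6 The Cube Dimension Controls Goal Prediction

**Proof of (2).** For the lower bound, take a cube of size $d$ and a uniformly random member $(G,y)$. Let $\mu$ draw a uniform index $i$ and output $(y_i,c_i)$. A given index $i$ is absent from $n$ draws with probability at least $1-n/d$. In that event, conditionally on the drawn indices and on $y_{-i}$, the member is uniform on its $i$-line. Any prediction at $c_i$ is then wrong with probability at least $1/2$. Thus $A(n)\ge(1-n/d)/2$, which gives $p\ge\mathfrak b/2$.

For the upper bound, suppose $\mathfrak b,\mathfrak f<\infty$ and put $d=\mathfrak b+1$. Fix $T$ and contexts $c_1,\dots,c_d$. A *guesser* assigns a state of $T$ to each $(i,y_{-i})$. It *wins* on a pair $(G,y)$ with $y\in\prod_i(G_{c_i}\cap T)$ if its $i$th guess lies in $G_{c_i}$ for some $i$.

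No nonempty finite multiset of such pairs is a cube. So it has an $i$-line and a state that is correct for more than half of that line. Assign this state to the line, delete the whole line, and repeat. No line is assigned twice, so the resulting guesser wins on more than half of the multiset. Rational distributions are dense and the game is finite. By the minimax theorem, some randomized guesser therefore wins on every pair with probability at least $1/2$. For every pair, one of its $d$ guesses is then correct with probability at least $1/(2d)$. Fix such a guesser for each tuple of contexts.

Take $n\ge\mathfrak b+\mathfrak f+2$ examples. To form $L(c)$, insert the query $c$ in each position of each ordered $\mathfrak b$-tuple of examples with distinct indices. For each arrangement, draw $2dn$ independent guesses at the query. The list has size at most $2d^2n^{\mathfrak b+1}\le2n^{\mathfrak b+3}$.

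Among $n+1$ examples, call an index *good* if, in some arrangement with $\mathfrak b$ other indices, its guess is correct with probability at least $1/(2d)$. Every set of $d$ indices contains a good one, so at most $\mathfrak b$ indices are not good. By exchangeability,
$$\mathbb E\,\mu(\operatorname{miss}_L(G))\le\frac{\mathfrak b}{n+1}+e^{-n}.$$
Apply Proposition A.2 to this list with $n$ further examples, and then apply Lemma A.3:
$$A(4n)\le4R_{2n}(1)\lesssim\frac{(\mathfrak b+1)(\mathfrak f+1)\log^2n}{n}.$$
This gives $A(4n)\le\eta$ for some $n\lesssim(\mathfrak b+1)(\mathfrak f+1)\log^2(\mathfrak b+\mathfrak f+2)$. ∎

### A.7 Lower Bounds

We bound the three terms of Theorem 5.3 separately.

**The prediction term.** If $2\le p<\infty$, apply Lemma A.3 with $n=p-1$ to get $R_M(C)\gtrsim\min\{1,Cp/M\}$. If $p=\infty$, take $n=2M$. The case $p=1$ is absorbed by the fork term.

**An environment for the other terms.** Take triples $(c_i,y_i,z_i)_{i\le d}$, a point $x_0=(y_0,c_0)$, and $\beta\in(0,1]$. Introduce auxiliary start states $u_0,\dots,u_d$ and a sink. Start at $(u_0,c_0)$ with probability $1-\beta$, and at each $(u_i,c_i)$, $i\ge1$, with probability $\beta/d$.

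From $u_0$ the agent moves to $y_0$. At $u_i$ it has two actions:

- the *direct* action moves to $y_i$;
- the *fallback* action moves to $z_i$ or to the sink, each with probability $1/2$.

All other states lead to the sink. If $y_i\in G_{c_i}$, the direct action is better by at least $\gamma/2$. If $y_i\notin G_{c_i}$ and $z_i\in G_{c_i}$, the fallback is better by $\gamma/2$.

**The fork term.** Suppose a fork of size $d$ is realized by hypotheses that all contain $x_0$. Nontriviality provides this with $d=1$. Any fork of size $d+1$ also provides it, by keeping one index in $I$.

Put $\beta=\min\{1,Cd/(2M)\}$. Choose $I\subseteq[d]$ uniformly at random, and let $G$ realize it. Let $\mu$ output $x_0$ with probability $1-\beta/C$. Otherwise it draws a uniform index $i$ and outputs $(y_i,c_i)$ if $i\in I$, or $(z_i,c_i)$ if $i\notin I$. The optimal policy is $C$-covered.

Each index is undrawn with probability at least $1/2$. In that event the learner takes the wrong action at $u_i$ with probability $1/2$. The regret is therefore at least $\gamma\beta/8$, and so
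$$R_M(C)\gtrsim\min\{1,\,C(\mathfrak f+1)/M\}.$$

**The star term.** Let $k=\min\{\mathfrak s,\lfloor\sqrt{M/C}\rfloor\}$. If $k\le2$, the logarithm in Theorem 5.3 is bounded and the fork term suffices. Otherwise take an anchored star of size $k$, and set
$$d=k,\qquad x_0=(z_1,c_1),\qquad q=\frac{\log(k-1)}{2M},\qquad\beta=Ckq\le\tfrac12.$$
Choose $j\in[k]$ uniformly and let $G=G^j$. Let $\mu$ put mass $q$ on each $(y_i,c_i)$ with $i\ne j$, add mass $q$ to each $(z_i,c_i)$, and add the remainder to $x_0$. The optimal policy is $C$-covered, since $\beta/k=Cq$ and $C(1-2kq)=C-2\beta\ge1-\beta$.

The points $(y_i,c_i)$ are distinct from each other and from all the points $(z_i,c_i)$. So the posterior of $j$ is uniform on the set $K$ of indices whose point $(y_i,c_i)$ was not observed. Let $r_i$ be the learner's probability of the direct action at $u_i$. If $|K|\ge2$, its conditional regret is at least
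$$\frac{\gamma\beta}{2k}\sum_{i\in K}\Big[\frac{r_i}{|K|}+(1-r_i)\Big(1-\frac1{|K|}\Big)\Big]\ \ge\ \frac{\gamma Cq}2.$$

The variable $Y=|K|-1$ has mean $(k-1)(1-q)^M\ge(k-1)e^{-2qM}=1$. Since $(1-2q)^M\le(1-q)^{2M}$, we also have $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$. Hence $\Pr[Y\ge1]\ge(\mathbb EY)^2/\mathbb EY^2\ge1/2$, and
$$R_M(C)\ge\frac{C\log(k-1)}{16M}.$$
Taking the largest of the three bounds completes the proof of Theorem 5.3. ∎

**Proof of Remark 5.5.** Take a star of size $k=2M+1$ in one context $c$, and replace every $z_i$ by $z_1$. Use the dynamics above, with $G=G^j$ for a uniform $j$. Let $\mu$ put mass $1/2$ on $(z_1,c)$ and spread the rest uniformly over the points $(y_i,c)$, $i\ne j$.

Consider two initial distributions: the point mass at $u_j$, and the uniform distribution on $\{u_i:i\ne j\}$. In both, the optimal policy is $2$-covered, and the data have the same law. Let $r$ be the learner's expected probability of the direct action at $u_j$. The first regret is $\gamma r/2$. Given the data, $j$ is uniform on $K$, and $(|K|-1)/(k-1)\ge1/2$. So the second regret is at least $\gamma(1-r)/4$. The larger of the two is at least $\gamma/6$. ∎

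### A.8 Offline Dynamics

**Proof of Theorem 5.4.** We may assume $p,\mathfrak f<\infty$. Put $\zeta=\log(N|\mathcal P|)$, and let $\Lambda(P')$ be the likelihood ratio of $P'$ to $P$ on $D_{\rm dyn}$. Define
$$H^2(P')=\mathbb E_{\mu_{\rm dyn}}\Big[1-\sum_{s'}\sqrt{P(s'|s,a)P'(s'|s,a)}\Big].$$
Then $\mathbb E\Lambda(P')\le1$ and $\mathbb E\sqrt{\Lambda(P')}\le e^{-NH^2(P')}$. Every $P'\in\widehat{\mathcal P}$ has $\Lambda(P')\ge e^{-\zeta}$. By Markov's inequality and a union bound, with probability at least $1-2/N$ we have $P\in\widehat{\mathcal P}$ and $H^2(P')\le3\zeta/(2N)$ for all $P'\in\widehat{\mathcal P}$.

Work on this event. For $P'\in\widehat{\mathcal P}$, let $\mathrm{TV}(s,a)$ be the total variation distance between $P(\cdot|s,a)$ and $P'(\cdot|s,a)$. Then $\mathbb E_{\mu_{\rm dyn}}\mathrm{TV}^2\le2H^2(P')\le3\zeta/N$.

For $g\in\widehat{\mathcal G}$, put $v(P')=\mathbb E_{P',\pi}[\gamma^{\tau_G}\mathbf 1(x_{\tau_G}\in g)]$. As in (1),
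$$J_{P',g}(\pi)\ge v(P'),\qquad v(P)=J_G(\pi)-\rho_G^\pi(Z\setminus g).$$
The value function defining $v(P')$ lies in $[0,1]$. Telescope its Bellman equation along trajectories of $P$ up to time $\tau_G$, and apply Cauchy–Schwarz:
$$v(P)-v(P')\le\sum_{s,a}\rho^\pi_{\notin G}(s,a)\,\mathrm{TV}(s,a)\le\sqrt{\frac{3C_{\rm dyn}\zeta}{(1-\gamma)N}}=:\varepsilon_{\rm dyn}.$$
By (6), the objective of Algorithm 1 at $\pi$ is therefore at least $J_G(\pi)-CW/n-\varepsilon_{\rm dyn}$. Since $(P,G)$ is available to the minimizing player, the objective at $\hat\pi$ is at most $J_G(\hat\pi)+\operatorname{pen}(G)$. Taking expectations and including the failure event gives
$$\mathbb E[J_G(\pi)-J_G(\hat\pi)]\le320\,CA(n)+\frac{BC\Delta(n)}n+\varepsilon_{\rm dyn}+\frac2N.$$
The theorem follows from (8). ∎
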